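\documentclass[onecolumn,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newcommand{\bprf}{{\em Proof: }}
\newcommand{\eproof}{\hfill $\Box$}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\lin}{\mathrm{lin}}

\begin{document}
\title{Coded Gradient Aggregation: Exact Extreme Points, and the Optimal Tradeoff for Linear Client Codes in the Limit of Many Edge Nodes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In coded gradient aggregation, $n_e$ edge nodes convey the sum of their gradients to a master through $n_h$ helpers, and $s$ links of every edge node fail. We study the tradeoff between the communication cost at edge nodes and the average cost at helpers, over finite fields and with no limit on subpacketization. First, allowing different edge nodes to use different codes, we find both extreme points for every $n_e$. At the least edge cost, the optimal helper cost is $n_h(1-(1-1/n_h)^{n_e})$, whatever the value of $s$. Second, for linear client codes we determine the entire tradeoff as $n_e\to\infty$. For $s=1$ it is governed by the set of scalars that are sums of $n_h$ orthogonal projections. It has infinitely many corners if $n_h\ge4$, and contains an arc of a hyperbola if $n_h\ge5$. For $s\ge2$ it is a polygon. The same limit holds for nonlinear client codes at all edge costs when $s\ge2$, and on the arc and at the corners when $s=1$.
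\end{abstract}

\section{Introduction}

Federated learning leaves the training data at the devices that collected it. In each iteration, these edge nodes compute local gradients, and a master needs their sum. Since the links leaving the edge nodes are unreliable, Prakash, Reisizadeh, Pedarsani and Avestimehr \cite{PRPA} placed a layer of helpers between the edge nodes and the master. Redundancy added by the edge nodes protects against straggling links. It also allows the helpers to combine what they receive before forwarding it.

Two schemes, based on repetition codes and on maximum-distance-separable (MDS) codes, were given in \cite{PRPA}. Sasidharan and Thomas \cite{ST} used pyramid codes to trade the cost at edge nodes against the cost at helpers, and their main theorem computes the cost pairs so achieved. Krishnan, Thomas and Sasidharan \cite{KTS} later connected the two schemes of \cite{PRPA} by layered MDS codes. Secure variants have been studied in other models, in which the sum is returned to the clients \cite{LLDW} or the helpers communicate with each other \cite{LCKL}.

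The tradeoffs in \cite{ST,KTS} are achievability results. In this paper we give better schemes, together with lower bounds that match them. The next section fixes the model and lists the results.

\section{Coded Gradient Aggregation: Preliminaries}

\subsection{System Model}

We abbreviate $N=n_e$, $n=n_h$ and $k=n-s$, where $1\le s\le n-1$. As in \cite{KTS}, gradients are vectors over a finite field and vector codes are allowed. A scheme may choose the field $\F_q$ and the length $p$. Longer gradients are processed in blocks.

Edge node $E_i$ holds $g_i\in\F_q^p$ and sends to helper $H_j$ a vector $X_{ij}$ of fixed length that is a function of $g_i$. These functions form the {\em client code} of $E_i$. Only the helpers in a set $S_i\subset[n]$ of size $k$ receive their vectors. The {\em erasure matrix} $(S_1,\ldots,S_N)$ is uniformly distributed, and is known to the helpers and the master. Helper $H_j$ sends a function $Y_j$ of what it received, whose length depends only on the erasure matrix. From $Y=(Y_1,\ldots,Y_n)$ the master must always recover $Z=\sum_i g_i$.

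The cost $C_{EH}$ is the largest number of symbols sent by an edge node, divided by $p$. The cost $C_{HM}$ is the expected number of symbols in $Y$, divided by $p$. For $x\ge n/k$ we define
\[
C_N(x)=\inf\{C_{HM}: C_{EH}\le x\}.
\]
Restricting the infimum to linear client codes gives $C_N^{\lin}(x)\ge C_N(x)$. In both definitions, client codes may differ between edge nodes, and the helpers and the master may be nonlinear.

In lower bounds, the $g_i$ are independent and uniform. Entropies are computed for a fixed erasure matrix, in units of $p\log q$, so that $H(g_i)=1$. We write $X_{i,A}=(X_{ij})_{j\in A}$, and similarly for other tuples. Fixing all other gradients shows that $X_{i,S}$ determines $g_i$ whenever $|S|=k$. Averaging over $S$ gives, for every random variable $U$,
\begin{equation}\label{eq:basic}
\sum_j H(X_{ij}|U)\ge \frac nk H(g_i|U).
\end{equation}
In particular $C_{EH}\ge n/k$. Auxiliary random variables take finitely many values. The maxima over them that we use are attained, by the usual Carath\'eodory bound on the alphabet size.

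\subsection{Known Schemes}

The aligned MDS coding (AMC) scheme of \cite{PRPA} has $C_{EH}=n/k$. The aligned repetition scheme has $C_{EH}=s+1$, and shows that the least helper cost $C^*_{HM}$ lies between $1$ and $s+1$. The pyramid scheme of \cite{ST} has $C_{EH}=n/(k-t+1)$ for $2\le t\le (k+1)/3$, and its helper cost is given by a balls-and-bins formula. For $\nu\in[k]$, the layered scheme of \cite{KTS} has $C_{EH}=(\nu+s)/\nu$ and helper cost at most $\min\{N,\binom{\nu+s}{s}\}$. This bound is its exact worst-case cost once $N\ge\binom ns$.

\subsection{Our Contributions}

For $\alpha>1$ write $\alpha^*=\alpha/(\alpha-1)$. We need the following set. Kruglyak, Rabanovich and Samoilenko \cite{KRS} showed that it consists of the $\alpha$ for which $\alpha I$ is a sum of $n$ orthogonal projections on a Hilbert space.

\begin{defn}
Let $\Sigma_2=\{0,1,2\}$ and $\Sigma_3=\{0,1,\frac32,2,3\}$. For $n\ge4$, put $\alpha_\pm=(n\pm\sqrt{n^2-4n})/2$. The sequence $x_0=0$, $x_1=1$, $x_{m+2}=(n-x_m)^*$ increases to $\alpha_-$, and we set
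\[
\Sigma_n=\{x_m:m\ge0\}\cup[\alpha_-,\alpha_+]\cup\{n-x_m:m\ge0\}.
\]
\end{defn}

\begin{defn}
The function $f_{n,s}$ on $[n/k,\infty)$ passes through the points
\[
(\alpha,\alpha^*),\ \ \alpha\in\Sigma_n,\ \alpha>1\quad\text{if }s=1,
\qquad\qquad
\Big(\frac na,\frac n{k+1-a}\Big),\ \ a\in[k]\quad\text{if }s\ge2.
\]
It is linear between consecutive points and constant on $[n,\infty)$.
\end{defn}

In both cases the points lie on a convex decreasing curve. Hence $f_{n,s}$ is continuous, convex and non-increasing. We prove the following.
\begin{enumerate}
\item For every $N$, $C_N(n/k)=n(1-(1-1/n)^N)$, and $C^*_{HM}$ is the mean value of an explicit linear program (Theorem~\ref{thm:ends}).
\item For $s=1$, $C_N^{\lin}(x)\to f_{n,1}(x)$ as $N\to\infty$, for every $x$. The same holds for $C_N(x)$ when $x\in\Sigma_n$ (Theorem~\ref{thm:one}).
\item For $s\ge2$, both $C_N(x)$ and $C_N^{\lin}(x)$ tend to $f_{n,s}(x)$, for every $x$ (Theorem~\ref{thm:two}).
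\end{enumerate}
We do not determine the interior of the tradeoff for finite $N$. For $s=1$, we also leave open whether nonlinear client codes help in the gaps of $\Sigma_n$.

\section{An Example Scheme Based on Tensor Products}\label{sec:ex}

Let $N=2$, $n=4$ and $s=2$, and view the gradients as $2\times2$ matrices over $\F_3$. Let $v_1,\ldots,v_4\in\F_3^2$ be pairwise linearly independent. Node $E_1$ codes across rows and sends $v_j^Tg_1$ to $H_j$. Node $E_2$ codes across columns and sends $g_2v_j$. Thus $C_{EH}=2$.

Let $(u_{ij})_{j\in S_i}$ be the basis dual to $(v_j)_{j\in S_i}$. Then
\[
Z=\sum_{j\in S_1}u_{1j}(v_j^Tg_1)+\sum_{j\in S_2}(g_2v_j)u_{2j}^T .
\]
Each helper sends its own part of this sum. A helper that hears one edge node needs two symbols. A helper that hears both needs only three, because the two planes in which its terms lie share the matrix $u_{1j}u_{2j}^T$. These cases have probabilities $1/2$ and $1/4$, so $C_{HM}=7/4$. The AMC scheme saves only when $S_1=S_2$, and has $C_{HM}=11/6$.

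\section{The Extreme Points of the Tradeoff}\label{sec:ends}

\subsection{The Tensor Scheme}

Let $p=k^N$ and identify $\F_q^p$ with $(\F_q^k)^{\otimes N}$. Choose $v_1,\ldots,v_n\in\F_q^k$ such that any $k$ form a basis. Node $E_i$ applies $v_j^T$ to the $i$-th tensor factor of $g_i$, and sends the resulting $k^{N-1}$ symbols to $H_j$. Thus $C_{EH}=n/k$.

With dual bases $u_{ij}$ as in Sec.~\ref{sec:ex}, we have $\sum_{j\in S_i}u_{ij}v_j^T=I_k$. Helper $H_j$ inserts $u_{ij}$ as the $i$-th factor of $X_{ij}$, and adds the results over the $N_j$ edge nodes that it hears. The $n$ tensors so obtained sum to $Z$.

The tensor of $H_j$ vanishes when, for all $i$ with $j\in S_i$, the $i$-th factor is reduced modulo $u_{ij}$. So it lies in a subspace of dimension $p(1-(1-1/k)^{N_j})$ that is known to the master. The helper sends its coordinates in that subspace. Since $N_j$ is binomial with parameters $N$ and $k/n$, we get $C_{HM}=n(1-(1-1/n)^N)$.

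\subsection{A Matching Lower Bound}

For any scheme and any $C\subset[n]$, let $Z_i=g_1+\cdots+g_i$, and let $O_{C,i}=(X_{r,S_r\cap C})_{r\le i}$ be what the helpers in $C$ receive from the first $i$ edge nodes. As $g_i$ is independent of $(Z_{i-1},O_{C,i-1})$, for every $A\subset[n]$ we have
\begin{equation}\label{eq:step}
I(g_i;O_{C,i-1},Z_i|X_{i,A})=H(Z_i|O_{C,i-1},X_{i,A})-H(Z_{i-1}|O_{C,i-1}).
\end{equation}
Put $\mu_{C,i}=\E H(Z_i|O_{C,i})\in[0,1]$, so that $\mu_{C,0}=0$. For $A=S_i\cap C$, the expectation of \eqref{eq:step} is $\mu_{C,i}-\mu_{C,i-1}$. For $A=\emptyset$ it is $1-\mu_{C,i-1}$.

Now let $C_{EH}=n/k$. For $|T|=k$ we have $1=H(X_{i,T})\le\sum_{t\in T}H(X_{it})$, and the right side averages to at most $1$. Hence any $k$ of the $X_{it}$ are independent. It follows that, for every $W$,
\[
\sum_{t\in T}I(g_i;W|X_{i,T\setminus t})=\sum_{t\in T}I(X_{it};W|X_{i,T\setminus t})\ge I(X_{i,T};W)=I(g_i;W).
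\]
Take $C=[n]\setminus j$ and $W=(O_{C,i-1},Z_i)$. With probability $k/n$ we have $j\in S_i$. In that case $S_i\cap C$ is distributed as $T\setminus t$, for a uniform $k$-subset $T$ of $C$ and a uniform $t\in T$. Therefore
\[
\mu_{C,i}-\mu_{C,i-1}\ge\frac1n(1-\mu_{C,i-1}).
\]
Since $Y_j$ and $O_{C,N}$ determine $Z$, we obtain $\E H(Y_j)\ge\mu_{C,N}\ge1-(1-1/n)^N$ for every $j$.

\subsection{Calculation of $C_{HM}^*$}

For an erasure matrix, define
\[
\tau=\min\Big\{\sum_j y_j:\ y\ge0,\ \sum_{j\in S_i}y_j\ge1\text{ for all }i\Big\}.
\]
When the other gradients are fixed, $Y_{S_i}$ determines $g_i$. So the normalized lengths of the $Y_j$ are feasible for this program, and $C_{HM}\ge\E\tau$.

Conversely, let every edge node send its whole gradient to every helper. This is the setting of gradient coding with an arbitrary data placement \cite{JM}. For each erasure matrix choose a rational optimal $y$, and let $p$ be a common denominator of all of them. Assign to $H_j$ its own $py_j$ columns of a Vandermonde matrix with $p$ rows. The columns assigned to $S_i$ span $\F_q^p$, and all helpers in $S_i$ expand $g_i$ in them by the same rule. Each helper adds the coefficients of its own columns over $i$, and sends the sums. This proves the following theorem.

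\begin{thm}\label{thm:ends}
For all $N\ge1$ and $1\le s\le n-1$,
\[
C_N\Big(\frac{n}{n-s}\Big)=n\Big(1-\Big(1-\frac1n\Big)^N\Big),\qquad C_N(x)=C^*_{HM}=\E\tau\quad(x\ge n).
\]
Both values are attained by linear schemes. The scheme for the first uses a different client code at each edge node, and $p=k^N$.
\end{thm}

The improved AMC strategy of \cite{ST}, applied to all groups of matching rows, costs $M(1-(1-1/M)^N)$ with $M=\binom ns$. For $N\ge2$, it is therefore optimal exactly when $s\in\{1,n-1\}$.

\section{The Tradeoff for One Straggling Link}

Throughout this section $s=1$.

\subsection{Construction of a Set of Semistable Codes}

\begin{defn}
Let $G_j:\F^A\to\F^{r_j}$, $j\in[n]$, be surjective linear maps, where $A\ge1$ and $r_j\ge0$. Their {\em slope} is $\alpha=\sum_jr_j/A$. They form a {\em semistable code} if $\sum_j\dim G_jT\ge\alpha\dim T$ for every subspace $T\subset\F^A$.
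\end{defn}

This is King's notion of semistability \cite{King} for a star-shaped quiver. The next lemma is the analogue of the theorem of \cite{KRS} over arbitrary fields. Its proof uses the two reflections of \cite{KRS} and a dimension count in the manner of \cite{Sch}.

\begin{lem}\label{lem:slopes}
Over any field, the slope of a semistable code lies in $\Sigma_n$. Over an algebraically closed field, every rational number in $\Sigma_n$ occurs.
\end{lem}

\bprf Suppose that the slope $\alpha$ occurs. We first construct codes of two further slopes.

(a) The restriction maps from the dual of $\F^A$ to the duals of the spaces $\ker G_j$ have slope $n-\alpha$. The image of an annihilator $W^\perp$ under the $j$-th map has dimension $A-r_j-\dim W+\dim G_jW$. These dimensions sum to at least $(n-\alpha)(A-\dim W)$. So $n-\alpha$ occurs.

(b) Let $\alpha>1$. Semistability makes $G=(G_j)_j$ injective, so the dual of its image is a code of dimension $(\alpha-1)A$. Let $T$ be a subspace of this dual code, with projections $T_j\subset\F^{r_j}$, and let $\sigma=\sum_j\dim T_j$. The space $W=\{v:G_jv\perp T_j\text{ for all }j\}$ is cut out by $\sigma$ equations, among which $T$ gives $\dim T$ independent relations. Hence
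\[
\alpha(A-\sigma+\dim T)\le\alpha\dim W\le\sum_j\dim G_jW\le\alpha A-\sigma,
\]
that is, $\sigma\ge\alpha^*\dim T$. Taking for $T$ the whole dual code shows that its projections are onto. They form a semistable code of slope $\alpha^*$.

All slopes lie in $[0,n]$. None lies in $(0,1)$, since a positive slope makes $G$ injective. None lies in $(1,\frac n{n-1})$, since then $\alpha^*>n$. For $n\ge4$, a slope $\alpha\in(x_{m+2},x_{m+3})$ would give the slope $n-\alpha^*\in(x_m,x_{m+1})$, so all these intervals are excluded by induction. Together with (a), this proves the first claim.

The slopes $0$ and $1$ occur with $A=1$, and (a) and (b) then give all isolated points of $\Sigma_n$. It remains to treat $\alpha=nr/A\in[\alpha_-,\alpha_+]$, for which $\alpha(n-\alpha)\ge n$. Consider all $n$-tuples of $r\times A$ matrices. Fix $t\in[A]$ and integers $0\le t_j\le\min(t,r)$ with $\sum_jt_j<\alpha t$. For a given $T$ of dimension $t$, the tuples with $\dim G_jT\le t_j$ for all $j$ form a variety of codimension
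\[
\sum_j(t-t_j)(r-t_j)>n\Big(t-\frac{rt}A\Big)\Big(r-\frac{rt}A\Big)=t(A-t)\frac{\alpha(n-\alpha)}n\ge t(A-t).
\]
Here we used that $(t-y)(r-y)$ is convex and strictly decreasing for $y\le\min(t,r)$. The subspaces $T$ form a variety of dimension $t(A-t)$. So the union over $T$, and over the finitely many $(t,t_1,\ldots,t_n)$, has positive codimension. Any tuple outside it is a semistable code of slope $\alpha$. \eproof

\subsection{The Aggregation Strategy}

We use the following known theorem \cite[Secs.~1.2 and 1.3]{IQS}. Let $\mathcal B$ be a linear space of maps between two vector spaces of equal finite dimension over an algebraically closed field $\F$. Suppose that for every subspace $\mathcal U$, the span $\mathcal B(\mathcal U)$ of its images has dimension at least $\dim\mathcal U$. Then $\mathcal B\otimes\F^{d\times d}$ contains an invertible map for some $d$.

Fix a semistable code of slope $\alpha>1$ over the algebraic closure $\F$ of $\F_2$. Let $B=(\alpha-1)A$, and let $Q=[Q_1\ \cdots\ Q_n]$ be a parity-check matrix of the image of $G$, with $B$ rows. Thus $\sum_jQ_jG_j=0$.

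\begin{lem}
There are $d\ge1$ and $\Lambda_1,\ldots,\Lambda_n\in\F^{dB\times dA}$ such that $g\mapsto\sum_jQ_jG_j\,g\,\Lambda_j$ is a bijection from $\F^{A\times dB}$ to $\F^{B\times dA}$.
\end{lem}

\bprf Let $\mathcal B$ be the space of these maps for $d=1$. For general $d$ they form $\mathcal B\otimes\F^{d\times d}$. Given $\mathcal U\subset\F^{A\times B}$, let $T$ be the span of the columns of its members. Then $\dim\mathcal U\le B\dim T$, and $\mathcal B(\mathcal U)$ consists of all $B\times A$ matrices with columns in $T'=\sum_jQ_jG_jT$.

Let $\bar T=\{v:G_jv\in G_jT\text{ for all }j\}$. Then $\bar T\supset T$ and $G_j\bar T=G_jT$. The kernel of $Q$ on $\bigoplus_jG_jT$ is $G\bar T$, so
\[
\dim T'=\sum_j\dim G_j\bar T-\dim\bar T\ge(\alpha-1)\dim T.
\]
Hence $\dim\mathcal B(\mathcal U)=A\dim T'\ge B\dim T\ge\dim\mathcal U$, and the quoted theorem applies. \eproof

The entries of all these matrices lie in some finite field $\F_q$. View $g_i$ as an $A\times dB$ matrix over $\F_q$, and let $e_i$ be the helper missing from $S_i$. The scheme is
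\[
X_{ij}=G_jg_i,\qquad Y_j=\sum_{i:\,e_i\ne j}X_{ij}(\Lambda_j-\Lambda_{e_i}).
\]
The terms with $e_i=j$ would be zero, so they may be included in the sum. Since $\sum_jQ_jG_j=0$, the master obtains
\[
\sum_jQ_jY_j=\sum_jQ_jG_jZ\Lambda_j,
\]
and this determines $Z$.

\subsection{Calculation of $C_{EH}$ and $C_{HM}$}

We have $p=dAB$. An edge node sends $\alpha A\cdot dB$ symbols, and the helpers together send $\alpha A\cdot dA$. So $(C_{EH},C_{HM})=(\alpha,\alpha^*)$. Splitting the gradient between two such schemes, over a common field, achieves their rational convex combinations. By Lemma~\ref{lem:slopes} and continuity,
\begin{equation}\label{eq:ach}
C_N^{\lin}(x)\le f_{n,1}(x)\quad\text{for all $N$ and $x$.}
\end{equation}

\subsection{A Matching Lower Bound}

We split each client code into layers of almost constant slope, and show that a layer of slope $\theta$ costs the helpers almost $\theta^*$ per symbol.

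Consider any scheme with $C_{EH}\le x$. Fix $\eta>0$, put $\theta_l=\frac n{n-1}+l\eta$, and choose $L\ge1$ with $\theta_L\ge n$. Let $c_l=\theta_{l+1}^*$ for $l\in[L]$, and $c_{L+1}=0$. On $[\theta_0,\infty)$, the map $\theta\mapsto\theta^*$ is convex, decreasing, at most $n$, and $n^2$-Lipschitz.

Call a random variable $U$ {\em $\theta$-good} for $E_i$ if, for every $W$ jointly distributed with $(g_i,U)$,
\[
\sum_jI(X_{ij};W|U)\le\theta\,I(g_i;W|U).
\]

\begin{lem}\label{lem:chain}
For each $i$ there are random variables $U_{i,0},\ldots,U_{i,L}$ such that $U_{i,0}$ determines $g_i$, $U_{i,L}$ is constant, and each $U_{i,l}$ with $l\ge1$ is $\theta_l$-good and is a function of $U_{i,l-1}$. Moreover, the numbers $\pi_{i,l}=H(g_i|U_{i,l})-H(g_i|U_{i,l-1})$ satisfy
\begin{equation}\label{eq:chain}
\sum_{l=1}^Lc_l\pi_{i,l}\ge x^*-2n^2\eta .
\end{equation}
If the client code is linear, they can be chosen so that \eqref{eq:chain} holds with $f_{n,1}(x)$ in place of $x^*$.
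\end{lem}

\bprf We drop the index $i$. A constant is $n$-good. For $l=L,\ldots,2$, let $V$ maximize $\sum_jI(X_j;V|U_l)-\theta_{l-1}I(g;V|U_l)$, and put $U_{l-1}=(U_l,V)$. Comparing $V$ with $(V,W)$ shows that $U_{l-1}$ is $\theta_{l-1}$-good. Comparing $V$ with a constant gives
\[
\sum_jI(X_j;U_{l-1}|U_l)\ge\theta_{l-1}\pi_l .
\]
With $U_0=(U_1,g)$, this also holds for $l=1$, by \eqref{eq:basic}. Summing over $l$ gives $x\ge\sum_l\theta_{l-1}\pi_l$. The $\pi_l$ form a probability vector and $c_l\ge\theta_{l-1}^*-2n^2\eta$, so \eqref{eq:chain} follows from Jensen's inequality. Linear codes are treated in App.~\ref{app:lin}. \eproof

Take these chains independently for the different edge nodes. Write $\mathbf g=(g_i)_i$ and $\mathbf U_l=(U_{i,l})_i$. For $P\subset[N]$, let $\Omega_{l,P}=(\mathbf U_l,(g_i)_{i\notin P})$. The next lemma, proved in App.~\ref{app:pin}, is where the erasures enter. It says that goodness nearly survives conditioning on $Z$.

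\begin{lem}\label{lem:pin}
Let $R\ge1$ be an integer and $K=L\theta_{L+1}$. There are a random set $P\subset[N]$ and random numbers $\delta_1,\ldots,\delta_L\ge0$, jointly distributed with the erasure matrix, with the following properties.
\begin{enumerate}
\item The edge nodes belong to $P$ independently, with a common probability of at least $n^{-R^2}$.
\item The sum $\delta=\sum_l\delta_l$ satisfies $\E\delta\le(1+n/\eta)K/R$.
\item For every fixed outcome, every $l\in[L]$, and every $W$ jointly distributed with $(\mathbf g,\mathbf U_l)$,
\begin{equation}\label{eq:pin}
\sum_jI(Y_j;W,Z|\Omega_{l,P})\le\theta_{l+1}I(\mathbf g;W|Z,\Omega_{l,P})+\delta_l .
\end{equation}
\end{enumerate}
\end{lem}

Fix an outcome and write $\Omega_l=\Omega_{l,P}$. Put $\sigma_l=\sum_jH(Y_j|\Omega_l)$ and $y_l=H(Y|Z,\Omega_l)$, so that $\sigma_0=y_0=0$. We use the copy construction of \cite{ZY}. Let $W$ be conditionally independent of $\mathbf g$ given $(Y,\Omega_l)$, with $(W,Y,\Omega_l)$ distributed as $(\Omega_{l-1},Y,\Omega_l)$. Since $Y$ determines $Z$,
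\[
I(\mathbf g;W|Z,\Omega_l)=I(Y;\Omega_{l-1}|Z,\Omega_l)=y_l-y_{l-1}.
\]
Also $I(Y_j;W,Z|\Omega_l)\ge I(Y_j;\Omega_{l-1}|\Omega_l)$. So \eqref{eq:pin} gives
\[
\sigma_l-\sigma_{l-1}\le\theta_{l+1}(y_l-y_{l-1})+\delta_l .
\]
On the other hand, $\sigma_l\ge H(Y|\Omega_l)=y_l+H(Z|\Omega_l)$. As $1/c_m=1-1/\theta_{m+1}$, we get
\[
\Gamma_l:=\sum_{m=1}^l\frac{\sigma_m-\sigma_{m-1}}{c_m}\ge\sigma_l-y_l-\delta\ge H(Z|\Omega_l)-\delta .
\]
The $c_l$ decrease and $c_1\le n$, so summation by parts yields
\[
\sum_jH(Y_j)\ge\sigma_L=\sum_{l=1}^L(c_l-c_{l+1})\Gamma_l\ge\sum_{l=1}^L(c_l-c_{l+1})H(Z|\Omega_l)-n\delta .
\]
For $i\in P$, conditioning on the other gradients shows that $H(Z|\Omega_l)\ge H(g_i|U_{i,l})$. A uniform element of a nonempty $P$ is uniform on $[N]$. Taking expectations and summing by parts again,
\[
C_{HM}\ge\frac1N\sum_{i,l}c_l\pi_{i,l}-n\big(1-n^{-R^2}\big)^N-n\Big(1+\frac n\eta\Big)\frac KR .
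\]
The last two terms do not depend on the scheme. We apply Lemma~\ref{lem:chain}, and let first $N\to\infty$, then $R\to\infty$, and then $\eta\to0$. Together with \eqref{eq:ach}, this gives the main theorem.

\begin{thm}\label{thm:one}
Let $s=1$, $n\ge2$ and $x\ge n/(n-1)$. Then $C_N^{\lin}(x)\le f_{n,1}(x)$ for all $N$, and
\[
\lim_{N\to\infty}C_N^{\lin}(x)=f_{n,1}(x),\qquad\liminf_{N\to\infty}C_N(x)\ge\frac x{x-1}.
\]
In particular, $\lim_{N\to\infty}C_N(x)=x/(x-1)$ whenever $x\in\Sigma_n$.
\end{thm}

\section{The Tradeoff for Two or More Straggling Links}

\subsection{A Polynomial Scheme}

Like the retrieval scheme of \cite{FGHK}, this scheme rests on the fact that a product of Reed--Solomon codes is a Reed--Solomon code. Polynomials are also used to shorten gradient messages in \cite{YA}.

Let $a\in[k]$, $b=k+1-a$ and $p=ab$, and let $\gamma_1,\ldots,\gamma_n\in\F_q$ be distinct. Write the gradient as a polynomial $g_i(z)=\sum_{u=0}^{b-1}z^{ua}g_{iu}(z)$ with $\deg g_{iu}<a$. Node $E_i$ sends the $b$ values $g_{iu}(\gamma_j)$ to $H_j$. Let $\ell_{ij}$, $j\in S_i$, be the Lagrange polynomials of the points indexed by $S_i$. Helper $H_j$ forms
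\[
F_j(z)=\sum_{i:\,j\in S_i}\ell_{ij}(z)\sum_uz^{ua}g_{iu}(\gamma_j),
\]
and sends the coefficients of $z^{b-1},z^{2b-1},\ldots,z^{ab-1}$.

For $0\le e<b$ we have $\deg(z^eg_{iu})<k$. Interpolation therefore gives $\sum_j\gamma_j^eF_j(z)=z^eZ(z)$. As $e$ varies, the master obtains all coefficients of $Z$. The cost pair is $(n/a,n/b)$. Splitting the gradient between two values of $a$ gives $C_N^{\lin}(x)\le f_{n,s}(x)$ for $s\ge2$.

\subsection{A Matching Lower Bound}

We first treat a single gradient. As in \cite{Mat}, repeated copies stand in for a common information that need not exist.

\begin{lem}\label{lem:single}
Let $s\ge2$ and $H(g)=1$. Let $X_1,\ldots,X_n$ be functions of $g$, any $k$ of which determine $g$, with $\sum_jH(X_j)\le x$. Let $Y=(Y_1,\ldots,Y_n)$ determine $g$. Suppose that $I(g;Y_C|X_{C\cap S})\le\varepsilon$ for all $C,S\subset[n]$ with $|S|=k$. Then, for every integer $m\ge1$,
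\[
H(Y)\ge f_{n,s}(x)-n\varepsilon',\qquad\varepsilon'=(n+1)(1/m+mn\varepsilon).
\]
\end{lem}

\bprf Let $\xi_a$ be the average of $H(X_T)$ over $|T|=a$. The average of $H(X_T)-\sum_{t\in T}H(X_t|X_{T\setminus t})$ is then $d_a=a\xi_{a-1}-(a-1)\xi_a$. We have $d_1=0$ and $d_{k+1}=1$, and we set $d_a=0$ for $a\le0$. By submodularity,
\[
w_a:=d_{a+1}-d_a=a(2\xi_a-\xi_{a-1}-\xi_{a+1})\ge0\qquad(a\in[k]).
\]
Thus $w$ is a probability vector, and $\sum_aw_an/a=n\xi_1\le x$.

Fix $C$ of size $c\le n-2$, and put $a=c-s+2$. Let $W$ consist of $m$ copies of $Y_{C\cup u}$ for every $u\notin C$. Given $g$, the copies are drawn independently of each other and of $Y$. The information about $g$ added by one more copy does not increase with the number of copies, and its total is at most $1$. Hence $I(g;Y_{C\cup u}|W)\le1/m$, and so
\begin{align}
H(Y)-I(g;W)\le H(Y|W)&\le H(Y_C|W)+\sum_{u\notin C}H(Y_u|Y_C,W)\nonumber\\
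&\le H(Y_C|g)+\sum_{u\notin C}H(Y_u|Y_C,g)+\frac{n+1}m.\label{eq:y}
\end{align}

Suppose that $a\ge1$. Since $s\ge2$, we can choose $T\subset C$ of size $a$. For $t\in T$ and $u\notin C$, the set $T\setminus t$ is obtained from $C\cup u$ by removing $s$ elements. So $I(g;Y_{C\cup u}|X_{T\setminus t})\le\varepsilon$, and conditional independence gives $I(g;W|X_{T\setminus t})\le mn\varepsilon$. Therefore
\begin{align}
I(g;W)&\le H(X_T)-\sum_{t\in T}H(X_t|X_{T\setminus t},W)+I(g;W|X_T)\nonumber\\
&\le H(X_T)-\sum_{t\in T}H(X_t|X_{T\setminus t})+(a+1)mn\varepsilon.\label{eq:x}
\end{align}
If $a\le0$, then each $C\cup u$ is disjoint from some $S$, and $I(g;W)\le mn\varepsilon$.

Let $h_c$ be the average of $H(Y_C|g)$ over $|C|=c$, so that $H(Y)=1+h_n$. Average \eqref{eq:y} and \eqref{eq:x} over $C$ and $T$, and divide by $(n-c)(n-c-1)$. This gives
\[
\frac{h_n-h_c}{n-c}-\frac{h_n-h_{c+1}}{n-c-1}\ge\Big(\frac1{n-c-1}-\frac1{n-c}\Big)(1-d_{c-s+2}-\varepsilon').
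\]
Here $1-d_{c-s+2}$ is the sum of the $w_a$ with $a\ge c-s+2$. Summing over $0\le c\le n-2$, and using $h_n\ge h_{n-1}$,
\[
\frac{h_n}n\ge\sum_{a=1}^kw_a\Big(\frac1{k+1-a}-\frac1n\Big)-\varepsilon'.
\]
So $H(Y)\ge\sum_aw_af_{n,s}(n/a)-n\varepsilon'$. The lemma follows because $f_{n,s}$ is convex and non-increasing. \eproof

Now consider any scheme with $C_{EH}\le x$ and $N\ge2$. In the notation of Sec.~\ref{sec:ends}, let
\[
\varepsilon_i=\sum_{C\subset[n]}\ \sum_{|S|=k}I(g_i;O_{C,i-1},Z_i|X_{i,C\cap S}).
\]
The set $S_i$ is uniform and independent of $S_1,\ldots,S_{i-1}$. So by \eqref{eq:step}, $\sum_i\E\varepsilon_i=\binom nk\sum_C\mu_{C,N}\le4^n$.

Fix the erasure matrix and $i\ge2$. Replace $g_i,\ldots,g_N$ by fresh independent gradients $\mathbf g'$, and let $Y'$ be the resulting messages of the helpers. Put $\Omega=(Z_i,\mathbf g')$. Given $\Omega$, the original $g_i$ is still uniform, and $Y'$ determines $Z_{i-1}$ and hence $g_i$. As $Y'_C$ is a function of $(O_{C,i-1},\mathbf g')$,
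\[
\sum_{C,S}I(g_i;Y'_C|X_{i,C\cap S},\Omega)\le\varepsilon_i .
\]
Apply Lemma~\ref{lem:single} conditionally on each value of $\Omega$, and average. Its bound is affine in $\varepsilon$, so
\[
H(Y'|\Omega)\ge f_{n,s}(x)-n(n+1)(1/m+mn\varepsilon_i).
\]
The messages $Y'$ and $Y$ have the same length. Averaging over the erasure matrix and over $i=2,\ldots,N$, we arrive at the following theorem.

\begin{thm}\label{thm:two}
Let $2\le s\le n-1$, $x\ge n/k$ and $N\ge2$. For every integer $m\ge1$,
\[
f_{n,s}(x)-n(n+1)\Big(\frac1m+\frac{mn4^n}{N-1}\Big)\le C_N(x)\le C_N^{\lin}(x)\le f_{n,s}(x).
\]
In particular, for fixed $n$, both costs equal $f_{n,s}(x)-O(N^{-1/2})$.
\end{thm}

\section{Illustration of the Tradeoff}

Take $(n_e,n_h,s)=(2048,16,5)$, as in \cite{ST}. At $C_{EH}=16/11$, that paper reports $C_{HM}=2044.5$ for AMC. The optimum is $16(1-(15/16)^{2048})<16$. At $C_{EH}=2$, the pyramid scheme gives $1925.5$, the bound for the layered scheme is $252$, and $f_{16,5}(2)=4$. This last value is achievable for every $n_e$, but we have shown it to be optimal only in the limit.

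For $n_h=4$ and $s=1$, the corners with $C_{EH}<2$ are $(\frac{2m}{m+1},\frac{2m}{m-1})$, $m\ge2$. One of them is $(8/5,8/3)$. At the same edge cost, mixing polynomial schemes, even on subsets of the helpers, gives only $14/5$.

For $n_h=16$ and $s=1$, the limiting tradeoff over all client codes is $1/C_{EH}+1/C_{HM}=1$ throughout the range $8-4\sqrt3\le C_{EH}\le8+4\sqrt3$, that is, from about $1.072$ to about $14.93$.

\appendices

\section{Layers of a Linear Client Code}\label{app:lin}

We prove the last claim of Lemma~\ref{lem:chain}. Let $X_j=G_jg$. For a subspace $T\subset\F_q^p$, put $\phi(T)=\sum_j\dim G_jT$. This function is submodular. We build a filtration of Harder--Narasimhan type. Start from $T_0=0$ and, until $\F_q^p$ is reached, choose $T_m\supsetneq T_{m-1}$ to minimize
\[
\alpha_m=\frac{\phi(T_m)-\phi(T_{m-1})}{\dim T_m-\dim T_{m-1}}.
\]
By minimality, the $\alpha_m$ are non-decreasing, and the maps $T_m/T_{m-1}\to G_jT_m/G_jT_{m-1}$ form a semistable code. So $\alpha_m\in\Sigma_n$ by Lemma~\ref{lem:slopes}. Also $\alpha_1\ge\theta_0$, by \eqref{eq:basic} with $U=g\bmod T_1$.

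Put $U_0=g$. For $l\ge1$ put $U_l=g\bmod T_m$, where $m$ is the number of slopes that are at most $\theta_l$. Let $\rho_m=\dim(T_m/T_{m-1})/p$. The $m$-th layer contributes $\rho_m$ to $\pi_l$ for the least $l\ge1$ with $\alpha_m\le\theta_l$, and for this $l$ we have $\theta_{l+1}\le\alpha_m+2\eta$. Since $\alpha_m^*=f_{n,1}(\alpha_m)$ and $\sum_m\rho_m\alpha_m\le x$,
\[
\sum_lc_l\pi_l\ge\sum_m\rho_mf_{n,1}(\alpha_m)-2n^2\eta\ge f_{n,1}(x)-2n^2\eta.
\]

It remains to show that $g\bmod T_m$ is $\theta$-good for $m\ge1$ and $\theta\ge\alpha_m$; the case $m=0$ is trivial. It suffices to show that the uniform distribution minimizes
\[
\Phi(\zeta)=\sum_jH(G_j\zeta)-\theta H(\zeta)
\]
among random vectors $\zeta\in T_m$. Indeed, $\Phi$ is translation invariant, and we can apply this to the law of $g$ given $g\bmod T_m$ and $W$. This is a Brascamp--Lieb inequality on a finite group \cite{Chr}. We recall the convolution argument, for which see also \cite{BJ}.

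For independent minimizers $\zeta$ and $\zeta'$,
\[
H(G_j\zeta)+H(G_j\zeta')\ge H(G_j(\zeta+\zeta'))+H(G_j\zeta|\zeta+\zeta'),
\]
with equality when $G_j$ is replaced by the identity. Hence $2\min\Phi\ge\Phi(\zeta+\zeta')+\min\Phi$, and $\zeta+\zeta'$ is a minimizer. So are translates and nonzero scalar multiples of minimizers. Take a minimizer whose support contains $0$, and repeatedly add independent copies of all its nonzero multiples. In the limit we obtain a minimizer that is uniform on a subspace $T\subset T_m$.

For $r\le m$, let $T'=(T+T_{r-1})\cap T_r$. By submodularity and the choice of $T_r$,
\[
\phi(T+T_r)-\phi(T+T_{r-1})\le\phi(T_r)-\phi(T')\le\alpha_r\dim\frac{T_r}{T'}\le\theta\dim\frac{T+T_r}{T+T_{r-1}}.
\]
Summing over $r$ gives $\phi(T_m)-\theta\dim T_m\le\phi(T)-\theta\dim T$. So the uniform distribution on $T_m$ is a minimizer too. \eproof

\section{Conditioning on the Sum}\label{app:pin}

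We prove Lemma~\ref{lem:pin}. The proof combines a standard tensorization step (see \cite{BG}) with the device of revealing a random subset of the variables \cite{Mon}. Write $X_{P,j}=(X_{ij})_{i\in P}$, including the erased vectors. For $V$ jointly distributed with $(\mathbf g,\mathbf U_l)$, define
\[
\Psi_{l,P}(V)=\sum_jI(X_{P,j};V,Z|\Omega_{l,P})-\theta_{l+1}I(\mathbf g;V,Z|\Omega_{l,P}),\qquad\Delta_l(P)=\max_V\Psi_{l,P}(V).
\]
These quantities do not depend on the erasure matrix.

\subsection{Monotonicity}

Let $i\in P$ and $P'=P\setminus i$. The gradients are independent given $\Omega_{l,P}$, so
\begin{align*}
I(X_{P,j};V,Z|\Omega_{l,P})&\le I(X_{ij};V,Z|\Omega_{l,P})+I(X_{P',j};V,Z|\Omega_{l,P'}),\\
I(\mathbf g;V,Z|\Omega_{l,P})&=I(g_i;V,Z|\Omega_{l,P})+I(\mathbf g;V,Z|\Omega_{l,P'}).
\end{align*}
The part of $\Omega_{l,P}$ other than $U_{i,l}$ is independent of $(g_i,U_{i,l})$. We may therefore include it in $W$ in the definition of goodness, and obtain
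\[
\Psi_{l,P}(V)\le\Psi_{l,P'}(V)-\eta\,I(g_i;V,Z|\Omega_{l,P}).
\]
Thus $\Psi_{l,P}(V)$ and $\Delta_l(P)$ do not decrease when $P$ shrinks. Iterating down to the empty set gives $\Psi_{l,P}(V)\le-\eta I(\mathbf g;V,Z|\Omega_{l,P})$. A constant $V$ has $\Psi_{l,P}(V)\ge-\theta_{l+1}$. Hence $-\theta_{l+1}\le\Delta_l(P)\le0$, and every maximizer $V$ satisfies
\begin{equation}\label{eq:bounded}
I(\mathbf g;V,Z|\Omega_{l,P})\le\theta_{l+1}/\eta .
\end{equation}

\subsection{Choice of $P$}

Let $P_0=[N]$, and form $P_{r+1}$ by keeping each element of $P_r$ independently with probability $1/n$. These sets are independent of the erasure matrix. The sequence $\E\sum_l\Delta_l(P_r)$ is non-decreasing and lies in $[-K,0]$. So for some $r_0\in\{0,R,\ldots,(R-1)R\}$, it grows by at most $K/R$ between $r_0$ and $r_0+R$.

For each value of $P_{r_0}$, choose maximizers $V_l$ of $\Psi_{l,P_{r_0}}$. For $P'\subset P_{r_0}$, put $D_l(P')=I(\mathbf g;V_l,Z|\Omega_{l,P'})$. By the chain rule, for $P''\subset P'$,
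\begin{equation}\label{eq:D}
D_l(P')-D_l(P'')=I\big((g_i)_{i\in P'\setminus P''};V_l,Z\,\big|\,\Omega_{l,P'}\big)\ge0 .
\end{equation}
By \eqref{eq:bounded}, $\sum_lD_l(P_{r_0})\le K/\eta$. So some $r\in[r_0,r_0+R)$ satisfies $\E\sum_l(D_l(P_r)-D_l(P_{r+1}))\le K/(\eta R)$. We take $P=P_r$, which has the first property.

Let $P^j=\{i\in P:j\notin S_i\}$, and define
\[
\delta_l=\big(\Delta_l(P)-\Psi_{l,P}(V_l)\big)+\sum_j\big(D_l(P)-D_l(P^j)\big)\ge0 .
\]
By monotonicity, the first bracket is at most $\Delta_l(P_{r_0+R})-\Delta_l(P_{r_0})$. Given $(P_{r_0},P)$, each $P^j$ has the law of $P_{r+1}$. Hence $\E\delta\le K/R+nK/(\eta R)$, which is the second property.

\subsection{The Inequality}

Fix an outcome and write $\Omega=\Omega_{l,P}$. Given $W$, couple it with $V_l$ so that the two are conditionally independent given $(\mathbf g,\mathbf U_l)$. Then $I(\mathbf g;W|V_l,Z,\Omega)\le I(\mathbf g;W|Z,\Omega)$. Since $\Psi_{l,P}((V_l,W))\le\Delta_l(P)$, the chain rule gives
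\[
\sum_jI(X_{P,j};W|V_l,Z,\Omega)\le\theta_{l+1}I(\mathbf g;W|Z,\Omega)+\Delta_l(P)-\Psi_{l,P}(V_l).
\]
Given $\Omega$, the message $Y_j$ is a function of $X_{P,j}$. It is also a function of $(g_i)_{i\in P\setminus P^j}$. So by \eqref{eq:D},
\begin{align*}
I(Y_j;W,Z|\Omega)&\le I(Y_j;V_l,Z|\Omega)+I(Y_j;W|V_l,Z,\Omega)\\
&\le D_l(P)-D_l(P^j)+I(X_{P,j};W|V_l,Z,\Omega).
\end{align*}
Summing over $j$ gives \eqref{eq:pin}. \eproof

\end{document}
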